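# Invariant Anomaly Detection Requires a Density Ratio or One of Four Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based anomaly detectors change their answers when the input is reparametrized, even if the density is known exactly. This leaves open which invariances a detector can have at all. We answer this question in dimension at least three, for every method that is the infinite-data limit of a learning algorithm and that ignores the choice of origin, unit, and order and direction of the axes. There are three possibilities. Either the symmetries of the method are all coordinatewise, all Möbius, or all projective; or they are exactly the maps with constant Jacobian determinant, and the method uses only density values; or they comprise every reparametrization, and the method uses only density ratios. Hence density ratio methods are the only fully invariant detectors. Without side information, invariance under a single ordinary map, such as the passage to hyperspherical coordinates, already forces a detector to be constant.

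## 1. Introduction

An anomaly detector is meant to judge an event, but it only sees a numerical description of that event. The same image can be stored with or without gamma correction, and the same collision can be recorded through masses or their logarithms. One would like the verdict not to depend on such choices.

Can this be achieved? The standard approach thresholds a density [1], and its failures with deep generative models [2] led to typicality tests [3], density of states estimation [4], and likelihood ratios [5]. Le Lan and Dinh [6] proposed that, given infinite data and capacity, a detector should be invariant under all continuous invertible reparametrizations. They showed that density scoring and typicality tests violate this principle, and observed that density ratios satisfy it. The effect matters in practice: in a collider benchmark, the 1% most anomalous events selected before and after a logarithm overlap by only about 20% [7]. Separately, Zhang et al. [8] showed that no single-sample test has power against every anomaly distribution.

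These results do not say whether some other method is invariant, nor whether the principle simply asks too much. One might hope for a detector that tolerates the few transformations met in practice and fails only on contrived ones.

In this work, we settle both questions for continuous inputs. Our contributions are as follows:

- In Section 3, we classify learnable methods by their symmetries (Theorem 1). This characterizes both density methods and density ratio methods, and leaves exactly four maximal notions of invariance for unsupervised detection.
- In Section 4, we prove the classification. Along the way, we extend the arbitrary scoring phenomenon of [6] from density-based rules to all learnable methods.
- In Section 5, we determine what an invariant method can extract from prior knowledge supplied as a background sample, labels, or paired views.

The closest precedents in spirit are uniqueness theorems. Invariance singles out the Fisher–Rao metric [9,10], and entropy is the only isomorphism invariant of ergodic processes that can be consistently estimated [11]. Like the latter, our theorem combines invariance with consistency and assumes nothing about the form of the method.

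## 2. Anomaly Detection with Infinite Data

Throughout, $D\ge3$ and $\|\cdot\|$ is the $L^1$ norm. We write $|E|$ for the volume of a set and $\mathcal U(E)=\mathbb 1_E/|E|$ for its uniform density.

### 2.1. Problem Statement

A training example is a pair $(x,y)$. The input $x$ lies in $\mathbb R^D$. The *side information* $y$ lies in a standard Borel space $\mathcal Y$ with a $\sigma$-finite reference measure. It may be a class label, a caption, or a flag separating the data from a background sample. The problem is *unsupervised* when $\mathcal Y$ is a single point.

Let $\mathcal P$ be the set of joint densities $p(x,y)$ whose marginal $p_X$ has compact support. A method examines $N\ge1$ test points $\mathbf x=(x^{(1)},\dots,x^{(N)})$, and maps act on such tuples entry by entry. A bold random variable $\mathbf X$ denotes $N$ independent copies of $X$. Coupled variables are copied jointly.

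**Definition 1.** A *method* $S$ assigns to each $p\in\mathcal P$ a measurable function $S_p:(\mathbb R^D)^N\to[0,1]$, defined $p_X^{\otimes N}$-almost everywhere. It is *learnable* if there are measurable $[0,1]$-valued functions $A_n$ such that, for every $p\in\mathcal P$,
$$A_n(\mathcal T_n;\mathbf X)-S_p(\mathbf X)\to0\quad\text{in probability},$$
where the training set $\mathcal T_n\sim p^{\otimes n}$ is independent of $\mathbf X\sim p_X^{\otimes N}$. It is *trivial* if all the $S_p$ equal one constant almost everywhere.

The value $S_p(\mathbf x)$ is the final output, such as a decision or a calibrated score. No convergence rate or computational bound is required of the algorithms $A_n$.

### 2.2. Density Methods

Density scoring compares $p_X(x)$ with a quantile of $p_X(X)$. The typicality test compares an average of log-densities with the mean of $\log p_X(X)$. Both use only the density at the test points and the law of the density at a random point.

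To express this, set $\sigma_p(x)=p(x,\cdot)\in L^1(\mathcal Y)$, and let $\nu_p$ be the law of $\sigma_p(X)$ for $X\sim p_X$. We call $S$ a *density method* if there are measurable functions $\Phi_\nu$, one for each law $\nu$, such that
$$S_p(\mathbf x)=\Phi_{\nu_p}\big(\sigma_p(x^{(1)}),\dots,\sigma_p(x^{(N)})\big)\quad\text{almost everywhere, for all }p\in\mathcal P.\tag{1}$$

### 2.3. Density Ratio Methods

We call $S$ a *density ratio method* if (1) holds with the posterior $\sigma_p(x)=p(\cdot\mid x)$ instead. Where $p_X$ vanishes, we set the posterior to a fixed density.

When $y$ separates data from background in fixed proportions, knowing the posterior amounts to knowing $p_{\rm data}(x)/p_{\rm background}(x)$. In the unsupervised case, the posterior is constant, so density ratio methods are trivial.

## 3. The Role of Symmetries

### 3.1. A Minimal Principle

A *reparametrization* is a $C^1$ diffeomorphism $f$ from a nonempty convex open set $U\subseteq\mathbb R^D$ onto an open set. Its Jacobian matrix is $f'$, and $J_f=|\det f'|$. It acts on densities in the variable $x$ by $f_\#u=(u/J_f)\circ f^{-1}$, which preserves $L^1$ distances.

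We say that $f$ is a *symmetry* of $S$ if
$$S_{f_\#p}\big(f(\mathbf x)\big)=S_p(\mathbf x)\quad\text{almost everywhere}$$
whenever the support of $p_X$ lies in $U$. This concerns only the limit $S$. The algorithms $A_n$ may have any inductive bias.

The principle of [6] makes every reparametrization a symmetry. We start from much less.

**Principle (neutrality).** *Translations, dilations $x\mapsto cx$ with $c>0$, permutations of the coordinates, and sign changes of the coordinates should be symmetries.*

A method that satisfies this principle is *neutral*. Rotation invariance is not required.

### 3.2. Four Geometries

Four classes of reparametrizations contain these elementary maps.

| Class | Form of $f$ | What it preserves |
|---|---|---|
| Coordinatewise | $f(x)_d=\phi_d(x_{\pi(d)})$, with $\pi$ a permutation | marginal ranks, up to reversal |
| Möbius | a composition of similarities and inversions in spheres | cross-ratios of distances |
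| Projective | $f(x)=(Ax+b)/(c\cdot x+c_0)$ | convex hulls |
| Constant Jacobian | $J_f$ is constant | ratios of volumes |

We call the first three classes *rigid*. Each of the four supports a notion of outlier.

**Proposition 1.** *For each of the four classes, there is a learnable unsupervised method with $N=1$ that has every member of the class as a symmetry, and for which some $S_p$ is not almost everywhere constant.*

*Proof.* Let $X,X_0,X_1,\dots$ be independent with density $p$, and let $\mathrm{CDF}_d$ be the $d$-th marginal distribution function. For a large constant $c$, take $S_p(x)$ to be, respectively,
$$\max_d|2\,\mathrm{CDF}_d(x_d)-1|,\qquad \mathbb P\Big(\frac{|x-X_1|\,|X_2-X_3|}{|x-X_2|\,|X_1-X_3|}>c\Big),$$
$$\mathbb P\big(x\notin\operatorname{conv}(X_0,\dots,X_D)\big),\qquad \mathbb E\,\frac{p(X)}{p(X)+p(x)}.$$
The third is one minus the simplicial depth [12]. The invariances follow from the table. The first three methods are learnable by the law of large numbers. For the fourth, plug in a kernel estimator, which converges in $L^1$ for every density [13]. Along subsequences it converges almost everywhere, and bounded convergence applies.

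The first and third scores are nonconstant for the uniform density on a ball. The fourth is strictly decreasing in $p(x)$. For the second, spread masses $1/3$ and $2/3$ uniformly over two unit balls, and move the balls apart. The cross-ratio diverges when $x,X_2$ lie in one ball and $X_1,X_3$ in the other, and is otherwise bounded in probability. For large $c$ and distant balls, the mean scores on the two balls are therefore close to $4/27$ and $2/27$. ∎

### 3.3. A Classification of Anomaly Detection Methods

Our main result is that there is no further geometry, and that outside the rigid classes the symmetries dictate the form of the method.

**Theorem 1.** *Let $S$ be a neutral learnable method. Exactly one of the following holds.*

1. *All the symmetries of $S$ belong to one and the same rigid class.*
2. *The symmetries of $S$ are exactly the reparametrizations with constant Jacobian, and $S$ is a density method.*
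3. *Every reparametrization is a symmetry of $S$, and $S$ is a density ratio method.*

The proof is given in Section 4.3.

**Corollary 1.**

*(a) A learnable method satisfies the invariance principle of [6] if and only if it is a density ratio method.*

*(b) A neutral learnable method is a density method if and only if it has at least one non-affine symmetry with constant Jacobian.*

*(c) A family of reparametrizations consists of symmetries of some nontrivial, neutral, learnable, unsupervised method if and only if it is contained in one of the four classes.*

*Proof.* For (a), the principle implies neutrality and excludes cases 1 and 2. Conversely, an injective measurable change of input does not affect the posterior.

For (b), the explicit forms of the rigid maps show that those with constant Jacobian are affine. A non-affine symmetry with constant Jacobian thus excludes case 1, and density ratio methods are density methods. Conversely, (1) is invariant under all volume-preserving maps.

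For (c), combine Proposition 1 with the fact that unsupervised methods in case 3 are trivial. ∎

## 4. Leveraging Repeated Changes of Variables

Fix a family $\mathcal F$ of reparametrizations that contains the elementary maps of Section 3.1 and is not contained in any rigid class. It may have just one other member. We are in the *volume case* if all members have constant Jacobian, and in the *general case* otherwise.

A *word* is a finite composition of members of $\mathcal F$ and their inverses, on its natural open domain. If the members of $\mathcal F$ are symmetries of $S$, then $S_{g_\#p}\circ g=S_p$ almost everywhere for every word $g$ defined on the support of $p_X$.

### 4.1. Arbitrary Couplings

We first show that words can carry one density to another while sending each part of the first to a prescribed part of the second.

**Proposition 2.** *Let $Q$ be an open axis-parallel cube. Let $X$ and $X^*$ be jointly distributed, with marginal densities $q$ and $q^*$. Suppose that $q$ has compact support in $Q$ and that $q^*$ vanishes outside $Q$. In the volume case, suppose also that $q(X)=q^*(X^*)$ almost surely. Then there are words $g_n$, mapping the support of $q$ into $Q$, such that*
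$$\|g_{n\#}q-q^*\|\to0\qquad\text{and}\qquad (X,g_n(X))\to(X,X^*)\ \text{ in law}.$$
*In the volume case, one can take $J_{g_n}=1$.*

The proof is in Appendix A. Zooming in on members of $\mathcal F$ produces linear maps, and these generate all linear maps. Zooming in transversally on a line that some member bends produces a nonlinear shear. Shears suffice to rearrange sets of equal volume, and one nonconstant Jacobian suffices to change their volumes.

Because the densities converge in $L^1$, the convergence extends to merely measurable quantities.

**Lemma 1.** *In the setting of Proposition 2, for any $N$ and any measurable maps $\alpha,\beta$ from $(\mathbb R^D)^N$ to a separable Banach space, $(\alpha(\mathbf X),\beta(g_n(\mathbf X)))$ converges in law to $(\alpha(\mathbf X),\beta(\mathbf X^*))$.*

*Proof.* This is immediate for continuous maps. In general, approximate $\alpha$ and $\beta$ in probability by continuous maps, under the laws of $\mathbf X$ and $\mathbf X^*$ respectively. The probability of any set under the law of $g_n(\mathbf X)$ exceeds its probability under the law of $\mathbf X^*$ by at most $N\|g_{n\#}q-q^*\|$. The approximation of $\beta$ therefore remains valid as $n\to\infty$. ∎

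### 4.2. Arbitrary Scoring for Any Learner

A finite sample cannot separate densities that are very close in $L^1$. The limit of a learning algorithm can still be discontinuous, but not everywhere. This link between consistency and Baire classes goes back to Le Cam and Schwartz [14].

Define $F(p)=S_p\,p_X^{\otimes N}\in L^1(\mathbb R^{DN})$. For any $[0,1]$-valued version of $S_{p^*}$, the triangle inequality gives
$$\int|S_p-S_{p^*}|\,p_X^{\otimes N}\le\|F(p)-F(p^*)\|+N\|p-p^*\|.\tag{2}$$

**Lemma 2.** *Let $S$ be learnable, and let $\mathcal C\subseteq\mathcal P$ be nonempty and closed in $L^1(\mathbb R^D\times\mathcal Y)$. Then the restriction of $F$ to $\mathcal C$ is continuous at a dense set of points of $\mathcal C$.*

*Proof.* Set $F_n(p)(\mathbf x)=p_X^{\otimes N}(\mathbf x)\,\mathbb E[A_n(\mathcal T_n;\mathbf x)]$. This map is $(n+N)$-Lipschitz, and $\|F_n(p)-F(p)\|\le\mathbb E|A_n(\mathcal T_n;\mathbf X)-S_p(\mathbf X)|\to0$. By Baire's theorem, a pointwise limit of continuous maps from a Polish space to a separable metric space is continuous on a dense set [15, Theorem 24.14]. ∎

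One continuity point is enough to control the output of the method on any other distribution.

**Proposition 3.** *Consider the general case, and let $S$ be any learnable unsupervised method with $N=1$, with no symmetry assumed. The following holds for a dense set of $p^*\in\mathcal P$. Let $X\sim p\in\mathcal P$ and $X^*\sim p^*$, and let $s$ be any measurable score such that $s(X)$ and $S_{p^*}(X^*)$ have the same law. Then there are words $g_n$ such that $g_{n\#}p\to p^*$ in $L^1$ and*
$$S_{g_{n\#}p}\big(g_n(X)\big)\to s(X)\quad\text{in probability}.$$

*Proof.* For a cube $Q$, let $p^*$ be a continuity point of $F$ on the set of densities that vanish outside $Q$. As $Q$ varies, these points are dense by Lemma 2. After a dilation and a translation, $p$ has compact support in $Q$. Couple $X$ and $X^*$ so that $s(X)=S_{p^*}(X^*)$, and apply Proposition 2. Lemma 1 gives $S_{p^*}(g_n(X))-s(X)\to0$ in probability, and (2) lets us replace $S_{p^*}$ by $S_{g_{n\#}p}$. ∎

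For instance, if a learnable method always flags 5% of the mass, then any set of mass 5% becomes its set of outliers after a suitable word, up to an arbitrarily small error.

### 4.3. Matched Distributions

An invariant method cannot be manipulated in this way, so it must already agree with itself along every available coupling.

Let $\sigma_p(x)$ denote $p(x,\cdot)$ in the volume case and $p(\cdot\mid x)$ in the general case. A *matching* of $p,p'\in\mathcal P$ is a coupling $(X,X')$ of $p_X$ and $p'_X$ such that $\sigma_p(X)=\sigma_{p'}(X')$ almost surely. For a word $g$ as in Proposition 2, the pair $(X,g(X))$ is a matching of $p$ and $g_\#p$.

**Proposition 4.** *Let $S$ be learnable, and let every member of $\mathcal F$ be a symmetry of $S$. For every matching $(X,X')$ of $p$ and $p'$, we have $S_p(\mathbf X)=S_{p'}(\mathbf X')$ almost surely.*

*Proof.* Take an open cube $Q$ containing the supports of $p_X$ and $p'_X$. Let $\mathcal M$ be the set of elements of $\mathcal P$ that can be matched with $p$ and whose marginal has compact support in $Q$. Its $L^1$ closure $\overline{\mathcal M}$ lies in $\mathcal P$.

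Fix $\epsilon>0$. By Lemma 2, there is a nonempty relatively open set $W\subseteq\overline{\mathcal M}$ such that $F(W)$ has diameter at most $\epsilon$. Choose $p^*\in W\cap\mathcal M$. Gluing the two matchings along $X$ gives a triple with
$$\sigma_p(X)=\sigma_{p'}(X')=\sigma_{p^*}(X^*)\quad\text{almost surely}.$$
In particular, the three posteriors agree. In the volume case, so do the three marginal densities.

Apply Proposition 2 to $(X,X^*)$, and put $p_n=g_{n\#}p\in\mathcal M$. Then
$$\|p_n-p^*\|\le\|g_{n\#}p_X-p^*_X\|+\mathbb E\big\|p(\cdot\mid X)-p^*(\cdot\mid g_n(X))\big\|\to0,\tag{3}$$
by Lemma 1, since the quantity under the expectation is at most 2. Hence $p_n\in W$ for large $n$. Using Lemma 1, then invariance, and then (2), we obtain
$$\begin{aligned}\mathbb E|S_p(\mathbf X)-S_{p^*}(\mathbf X^*)|&=\lim_n\mathbb E\big|S_p(\mathbf X)-S_{p^*}(g_n(\mathbf X))\big|\\&=\lim_n\mathbb E\big|S_{p_n}(g_n(\mathbf X))-S_{p^*}(g_n(\mathbf X))\big|\le\epsilon.\end{aligned}\tag{4}$$

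The same argument applies to $(X',X^*)$. The resulting densities $g'_{n\#}p'$ also lie in $\mathcal M$, through the matchings $(X,g'_n(X'))$. Thus $\mathbb E|S_p(\mathbf X)-S_{p'}(\mathbf X')|\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

*Proof of Theorem 1.* The three cases are mutually exclusive. Suppose that case 1 fails, and let $\mathcal F$ be the family of all symmetries of $S$.

For each law $\nu$ that occurs, fix a reference $p'$ with $\nu_{p'}=\nu$. For $X'\sim p'_X$, define
$$\Phi_\nu(\mathbf s)=\mathbb E\big[S_{p'}(\mathbf X')\mid\sigma_{p'}(\mathbf X')=\mathbf s\big].$$
Now let $\nu_p=\nu$. Draw $\Sigma\sim\nu$. Given $\Sigma$, draw $X$ and $X'$ independently, from $p_X$ conditioned on $\sigma_p=\Sigma$ and from $p'_X$ conditioned on $\sigma_{p'}=\Sigma$. This is a matching. Proposition 4 and conditional independence give
$$S_p(\mathbf X)=\mathbb E[S_{p'}(\mathbf X')\mid\mathbf X]=\mathbb E[S_{p'}(\mathbf X')\mid\boldsymbol\Sigma]=\Phi_\nu(\sigma_p(\mathbf X)),$$
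which is (1).

In the general case, $S$ is therefore a density ratio method, and every reparametrization is a symmetry. In the volume case, $S$ is a density method. It is then invariant under volume-preserving maps as well as dilations, hence under all maps with constant Jacobian. By the definition of the volume case, it has no other symmetries. ∎

### 4.4. Consequences in Practice

Corollary 1(c) can be checked by inspection. A neutral, learnable, unsupervised method is trivial as soon as it has any one of the following invariances:

- **Hyperspherical coordinates.** This one map, even restricted to a small ball, lies in none of the four classes.
- **A ratio of two features.** The same holds for $(x_1,x_2,x_3,\dots)\mapsto(x_1,x_2/x_1,x_3,\dots)$, a standard preprocessing step in collider physics [7].
- **Gamma correction together with one linear mixing.** Raising each coordinate to a fixed positive power $\gamma\ne1$ lies only in the coordinatewise class. A color conversion or a discrete cosine transform lies outside that class.

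Restricting the principle of [6] to familiar transformations therefore does not rescue unsupervised detection. With $N=2$, the same conclusions apply to same-cluster indicators and to similarities computed from learned features. This complements the non-identifiability of nonlinear independent component analysis [16].

## 5. What Prior Knowledge Can Contribute

Side information does permit full invariance. For example, the posterior probability of the background class is invariant, and it is learnable by nearest neighbors [17]. Theorem 1 shows that an invariant method can extract nothing beyond the posterior. Whatever its architecture, its limit only post-processes the Bayes predictor of $y$.

Self-supervised methods supply prior knowledge differently, through pairs $(x_1,x_2)$ of augmented or consecutive inputs. Here $p$ is a compactly supported density on $\mathbb R^D\times\mathbb R^D$, and a reparametrization acts on both entries. Let $p_X$ be the average of the two marginals, and keep the other definitions unchanged. The relevant ratio is
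$$r_p(x_1,x_2)=\frac{p(x_1,x_2)}{p_X(x_1)\,p_X(x_2)}.$$
For equal marginals, its logarithm is the pointwise mutual information kernel, which Huh et al. [18] proposed as the common limit of representations across modalities. Invariance forces a method to depend on this kernel alone.

**Proposition 5.** *Let $S$ be a neutral learnable method for paired data whose symmetries are not contained in any of the four classes. Let $(X,X')$ be a coupling of $p_X$ and $p'_X$ such that $r_p(X_1,X_2)=r_{p'}(X'_1,X'_2)$ almost surely for two independent copies. Then $S_p(\mathbf X)=S_{p'}(\mathbf X')$ almost surely.*

*Proof.* Call these couplings matchings. They can be glued, and $(X,g(X))$ matches $p$ with $g_\#p$. Lemma 2 and (2) are unchanged. The proof of Proposition 4 therefore applies once we replace (3).

Put $q_n=g_{n\#}p_X$ and $Z_i=g_n(X_i)$. Then
$$\int\min(p_n,p^*)=\mathbb E\min\Big(r_p(X_1,X_2),\ r_{p^*}(Z_1,Z_2)\frac{p_X^*(Z_1)\,p_X^*(Z_2)}{q_n(Z_1)\,q_n(Z_2)}\Big).$$
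The fraction tends to 1 in probability, because $\|q_n-p_X^*\|\to0$. By Lemma 1, $r_{p^*}(Z_1,Z_2)\to r_p(X_1,X_2)$ in probability. By dominated convergence, the integral tends to $\mathbb E\,r_p(X_1,X_2)=1$. Hence $\|p_n-p^*\|\to0$. ∎

## 6. Discussion and Limitations

A neutral unsupervised detector has to trust something about its input: the axes, the spheres, the lines, or the volume. If it trusts only the volume, it is a density method. If it trusts none of these, it needs side information and is a density ratio method. We now examine the hypotheses behind this conclusion.

*Learnability cannot be dropped.* The mass of the connected component of the support that contains $x$ is a nontrivial score, and it is invariant under all homeomorphisms. By Theorem 1, it is not learnable.

*Convergence is required on all of $\mathcal P$.* Algorithms that converge only for continuous densities, say, fall outside the theorem, but the proof still constrains them. Suppose that such a method is neutral and unsupervised, with symmetries contained in none of the four classes. If $F$ is continuous at even one $p^*$, then (4) with an independent coupling shows that the method is trivial.

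*The list depends on neutrality and differentiability.* The rank of the first coordinate is not neutral, and it is invariant under all increasing triangular maps. For $\lambda>1$, the score $\mathbb E\sin^2\big(\pi\log_\lambda(p(X)/p(x))\big)$ is invariant under all maps with constant Jacobian, and also under the coordinatewise leaky ReLU with slopes $1$ and $1/\lambda$. So $C^1$ cannot be relaxed to bi-Lipschitz.

*Other settings.* We used $D\ge3$ only in Lemma A1. As in [6], we consider inputs with a density and test points in its support. Disjoint supports, emphasized in [8], and discrete inputs are not covered. Finally, we give no bound on the length of the words, so our results do not exclude approximate invariance under a few mild transformations.

## 7. Broader Impact

Our classification gives a way to audit a claim that a detector does not depend on preprocessing: one can ask which geometry or which side information it relies on. Proposition 3 also shows that control over preprocessing can, in the infinite-data limit, become control over the verdict. The construction is not efficient, but it is a reason to treat the input pipeline as part of the detector in safety-critical uses.

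## Appendix A. Proof of Proposition 2

The proof adapts several known ideas. Möbius, projective, and volume-preserving groups are the familiar exceptions in the study of large transformation groups [19,20]. For neural flows with one fixed vector field and full affine control, Cai and Tai [21] showed that projectivity and constant divergence are the only obstructions to uniform approximation. They also use mollification and quadratic Taylor terms. Approximation by shears goes back to Andersén [22], and approximating permutations of cubes by diffeomorphisms is classical; see [23]. Here we start from finitely many or infinitely many local $C^1$ maps, with no flows or affine control given, and we must control densities and supports.

A *transformation* is a homeomorphism $T$ between open subsets of $\mathbb R^D$ with a continuous positive function $J_T$ such that $|T(E)|=\int_EJ_T$ for all Borel sets $E$ in its domain. We write $T_n\to T$ if, on each compact subset of the domain of $T$, the $T_n$ are eventually defined and $(T_n,J_{T_n})\to(T,J_T)$ uniformly.

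A transformation is *reachable* if it is a limit of words. Restrictions, compositions, and limits of reachable transformations are reachable. For compositions, use uniform continuity on a compact neighborhood of the intermediate image. For limits, use a diagonal sequence.

If $T_n\to T$ and $u\ge0$ is integrable with compact support in the domain of $T$, then
$$\|T_{n\#}u-T_\#u\|\to0.\tag{A1}$$
Indeed, for continuous compactly supported $v\ge0$, dominated convergence gives
$$\int\min(T_{n\#}u,v)=\int\min\big(u,(v\circ T_n)J_{T_n}\big)\to\int\min(T_\#u,v).$$
Thus $\|T_{n\#}u-v\|\to\|T_\#u-v\|$, and we may take $v$ arbitrarily close to $T_\#u$.

**Lemma A1.** *Every invertible affine map is reachable.*

*Proof.* The matrices $A$ such that both $A$ and $A^{-1}$ are reachable form a closed subgroup $H$ of $GL_D(\mathbb R)$, hence a Lie group. It contains the dilations and the signed permutations. It also contains $f'(x_0)$ for every $f\in\mathcal F$ and every $x_0$ in the domain of $f$. Indeed, the words $x\mapsto(f(x_0+\epsilon x)-f(x_0))/\epsilon$ converge to $f'(x_0)$, and the same applies to $f^{-1}$.

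The Lie algebra of $H$ is $\mathbb RI\oplus\mathfrak h$, where $\mathfrak h$ consists of traceless matrices and is normalized by $H$. Write $\mathfrak{sl}_D=\mathfrak d\oplus\mathfrak a\oplus\mathfrak s$. The summands are the traceless diagonal matrices, the antisymmetric matrices, and the symmetric matrices with zero diagonal.

Under conjugation by sign changes, $\mathfrak d$ and the planes $\operatorname{span}(E_{ij},E_{ji})$ carry distinct characters. The transposition of $i$ and $j$ splits each plane into the lines spanned by $E_{ij}\pm E_{ji}$. Permutations act transitively on pairs and irreducibly on $\mathfrak d$. Hence $\mathfrak h$ is a sum of some of $\mathfrak d,\mathfrak a,\mathfrak s$. The brackets
$$[E_{11}-E_{22},\,E_{12}-E_{21}]=2(E_{12}+E_{21}),\qquad[E_{12}+E_{21},\,E_{23}+E_{32}]=E_{13}-E_{31},$$
$$[E_{12}-E_{21},\,E_{12}+E_{21}]=2(E_{11}-E_{22})$$
leave only $\mathfrak h\in\{0,\mathfrak d,\mathfrak a,\mathfrak{sl}_D\}$. Consider any $f\in\mathcal F$.

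- If $\mathfrak h=0$, connectedness gives $f'(x)=c(x)A$, with $c$ scalar and $A$ fixed. The $i$-th component of $A^{-1}f$ then depends only on $x_i$. So $c$ depends only on $x_1$ and also only on $x_2$, and is constant. Thus $f$ is affine, hence projective.
- If $\mathfrak h=\mathfrak d$, then $f'(x)$ permutes the common eigenlines of $\mathfrak d$, which are the axes. The permutation is constant by continuity. Since its domain is convex, $f$ is coordinatewise.
- If $\mathfrak h=\mathfrak a$, then $f'(x)^\top f'(x)$ commutes with all antisymmetric matrices and is therefore scalar. By Liouville's theorem, a conformal $C^1$ diffeomorphism of a connected open set in dimension $D\ge3$ is Möbius [24].

Each of these cases puts $\mathcal F$ inside a rigid class. So $\mathfrak h=\mathfrak{sl}_D$. Since $H$ contains a reflection, $H=GL_D(\mathbb R)$. ∎

**Lemma A2.** *If $a\cdot b=0$ and $\psi:\mathbb R\to\mathbb R$ is continuous, then the shear $x\mapsto x+\psi(a\cdot x)b$ is reachable.*

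*Proof.* Write $x=(t,u)\in\mathbb R\times\mathbb R^{D-1}$, and let $v^\perp$ denote the last $D-1$ coordinates of a vector $v$. Call a continuous function $\psi:I\to\mathbb R^{D-1}$ on an open interval a *profile* if $(t,u)\mapsto(t,u+\psi(t))$ is reachable on $I\times\mathbb R^{D-1}$. By Lemma A1, affine functions are profiles. Profiles are also stable under sums, invertible linear maps of their values, affine changes of $t$, and locally uniform limits.

*A source of profiles.* Let $f$ be a $C^1$ diffeomorphism whose domain contains $I\times\{0\}$, with $f$ and $f^{-1}$ reachable. Let $\ell$ be an affine function whose gradient is orthogonal to a vector $b$. The maps
$$h_\epsilon(x)=f^{-1}\big(f(x)+\epsilon\,\ell(f(x))\,b\big)$$
are reachable. Uniformly on compact sets, $J_{h_\epsilon}\to1$ and $h_\epsilon(x)=x+\epsilon w(x)+o(\epsilon)$, where $w(x)=\ell(f(x))f'(x)^{-1}b$ is continuous. With $L_\epsilon(t,u)=(t,\epsilon u)$, we get
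$$L_\epsilon^{-1}h_\epsilon L_\epsilon(t,u)=\big(t+O(\epsilon),\ u+w^\perp(t,\epsilon u)+o(1)\big).$$
Letting $\epsilon\to0$ shows that
$$\psi(t)=\ell(f(t,0))\,\big(f'(t,0)^{-1}b\big)^\perp\tag{A2}$$
is a profile.

*A non-affine profile.* We use the local fundamental theorem of projective geometry [25]. It states that a continuous injective map from a connected open subset of $\mathbb R^D$ to $\mathbb R^D$, with $D\ge2$, is projective if it sends collinear points to collinear points. Some $f\in\mathcal F$ is not projective. After precomposing it with an affine map, we may therefore assume that the curve $\gamma(t)=f(t,0)$, $t\in I$, lies in no line.

Take $t_1\ne t_2$ in $I$, and set $b=\gamma(t_2)-\gamma(t_1)$. Choose $a\perp b$ such that $\ell(z)=a\cdot(z-\gamma(t_1))$ does not vanish identically on $\gamma$. Since $(\ell\circ\gamma)^2$ is nonconstant, there is $t_3$ with $\ell(\gamma(t_3))\ne0$ and $a\cdot\gamma'(t_3)\ne0$. The profile (A2) vanishes at $t_1$ and $t_2$. It does not vanish at $t_3$, because $b$ is not parallel to $\gamma'(t_3)$. So it is not affine.

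*All profiles.* A mollification of a profile is a limit of linear combinations of its translates, so it is a profile on a smaller interval. We thus obtain a smooth profile $\psi$ with $\psi''(t_0)\ne0$ for some $t_0$. As $\epsilon\to0$,
$$\epsilon^{-2}\big(\psi(t_0+\epsilon t)-\psi(t_0)-\epsilon t\psi'(t_0)\big)\to\tfrac12t^2\psi''(t_0)$$
locally uniformly on $\mathbb R$. Hence $t^2e_2^\perp$ is a profile on $\mathbb R$.

If $t^ke_2^\perp$ is a profile, apply (A2) with $f(x)=x+x_1^ke_2$, $\ell(z)=z_2$, and $b=e_1$. This gives the profile $-kt^{2k-1}e_2^\perp$, so the available degrees are unbounded. Linear combinations of translates give every polynomial multiple of $e_2^\perp$, and Weierstrass's theorem gives every continuous multiple. Linear conjugation yields the stated shears. ∎

**Lemma A3.** *Let $\Omega$ be bounded, open, and connected. Let $(E_j)_{j\le k}$ and $(E'_j)_{j\le k}$ each be a family of disjoint measurable subsets of $\Omega$, with $|E_j|=|E'_j|$. For every $\epsilon>0$, there is a reachable $T$ from $\Omega$ onto $\Omega$ with $J_T=1$ and $|T(E_j)\triangle E'_j|<\epsilon$ for all $j$.*

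*Proof.* We first show that the flow of a smooth, compactly supported, divergence-free field is reachable. Periodize the field with a large period. Its Fourier partial sums converge uniformly. Each is a finite sum of fields $\cos(a\cdot x)b$ and $\sin(a\cdot x)b$ with $a\cdot b=0$, whose flows are shears. The Lie–Trotter formula makes the flows of the partial sums reachable, and Grönwall's inequality does the same for the periodized field. Now let the period tend to infinity. All Jacobians involved equal 1.

Next, we exchange two adjacent cubes, using a variant of the norm-dependent rotation of [6]. Normalize the cubes to be the halves $x_1\le0$ and $x_1\ge0$ of $B=[-1,1]\times[-\frac12,\frac12]^{D-1}$. Put
$$r=\big(x_1^{2n}+(2x_2)^{2n}\big)^{1/(2n)},\qquad v=\big(-\partial_2(r^2),\ \partial_1(r^2),\ 0,\dots,0\big).$$
For $r>0$, the orbits of $v$ are the level curves of $r$ in the $(x_1,x_2)$-planes. By homogeneity, they have a common period $\tau$. Since $v$ is odd, its flow at time $\tau/2$ sends $(x_1,x_2)$ to $(-x_1,-x_2)$.

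Multiply $v$ by a smooth cutoff $\zeta(r,x_3,\dots,x_D)$ with compact support in $(0,1)\times(-\frac12,\frac12)^{D-2}$. The cutoff is constant along orbits, so the resulting field is smooth, divergence-free, and supported inside $B$. For large $n$, we can arrange that $\zeta=1$ on all but an arbitrarily small part of $B$. The flow at time $\tau/2$ then exchanges the two cubes up to an arbitrarily small volume.

Finally, choose a connected compact set that fills almost all of $\Omega$. In a fine grid, the closed cubes meeting this set lie in $\Omega$ and are connected through common faces. Approximate the $E_j$ by disjoint unions of these cubes, and likewise the $E'_j$, with equal numbers of cubes for each $j$. A permutation taking the former unions to the latter is a product of exchanges of adjacent cubes. Since volume is preserved, the errors of these exchanges at most add up. ∎

**Lemma A4.** *In the general case, let $(E_j)_{j\le k}$ and $(E'_j)_{j\le k}$ each be a family of disjoint measurable subsets of $Q$ of positive volume. For every $\epsilon>0$, there is a reachable $T$ from $Q$ onto $Q$ with $\|T_\#\mathcal U(E_j)-\mathcal U(E'_j)\|<\epsilon$ for all $j$.*

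*Proof.* The asserted relation between families is transitive, because pushforwards are isometries. By Lemma A3, it holds when corresponding volumes agree.

Choose $f\in\mathcal F$ with nonconstant Jacobian. After precomposition with an affine map, its domain contains the segment $[0,e_2]$, and $m=J_f(0)<J_f(e_2)=M$.

*Changing one volume.* Suppose that $|E'_j|=|E_j|$ for $j\ge2$, and that
$$m/M\le|E'_1|/|E_1|\le M/m,\qquad|E'_1|+\textstyle\sum_j|E_j|\le|Q|.\tag{A3}$$
By Lemma A3, we may assume that $E'_1,E_1,\dots,E_k$ are disjoint slabs of the form $\{x\in Q:x_1\in I\}$, and that $E'_j=E_j$ for $j\ge2$. Choose a step function $w(x_1)$ with values in $[m,M]$, constant on each slab, such that $\int_{E_1}w=\int_{E'_1}w$.

By the intermediate value theorem, $w=J_f(\chi_0e_2)$ for a step function $\chi_0$ with values in $[0,1]$. Smooth $\chi_0$ near its jumps to get $\chi:\mathbb R\to[0,1]$, and set
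$$h(x)=\eta^{-1}f\big(\eta x+\chi(x_1)e_2\big),\qquad\text{so that}\qquad J_h(x)=J_f\big(\eta x+\chi(x_1)e_2\big).$$
For small $\eta>0$, this is a diffeomorphism on a neighborhood of $\overline Q$. Both $h$ and $h^{-1}$ are reachable by Lemma A2. Given $\delta>0$, choose $\chi$ and then $\eta$ so that $\int_Q|J_h-w|<\delta$.

The volumes of $h(E_j)$ and $h(E'_j)$ now differ by less than $\delta$. Trim the larger one and apply Lemma A3 in $\Omega=h(Q)$. This gives a volume-preserving $R$ with $|R(h(E_j))\triangle h(E'_j)|<2\delta$. Since $h_\#(J_h\mathbb 1_E)=\mathbb 1_{h(E)}$, the map $T=h^{-1}Rh$ from $Q$ onto $Q$ satisfies
$$\|T_\#(w\mathbb 1_{E_j})-w\mathbb 1_{E'_j}\|<4\delta.$$
Dividing by $\int_{E_j}w=\int_{E'_j}w$ and letting $\delta\to0$ proves this case.

*Changing all volumes.* After an arbitrarily small trimming, both families have total volume at most $|Q|-\kappa$ for some $\kappa>0$. Cut every set into the same number of equal parts, all of volume at most $\kappa$. It suffices to treat these parts.

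Adjust their volumes one at a time, monotonically, by finitely many factors in $[m/M,M/m]$. Handle the decreasing volumes first. Each volume stays at most $\kappa$, and the total stays at most $|Q|-\kappa$, so (A3) holds at every step. A last application of Lemma A3 puts the parts in place. ∎

*Proof of Proposition 2.* Fix $\epsilon\in(0,1)$. Below, $C$ denotes absolute constants. Partition $\{q>0\}$ into countably many measurable sets $B_a$ of diameter at most $\epsilon$, on each of which $\log q$ varies by at most $\epsilon$. Partition $\{q^*>0\}$ into sets $B^*_b$ in the same way. Put $\pi_{ab}=\mathbb P(X\in B_a,\,X^*\in B^*_b)$.

Both distributions are atomless. We can therefore split each $B_a$ into sets $E_{ab}$, and each $B_b^*$ into sets $E^*_{ab}$, such that
$$\int_{E_{ab}}q=\int_{E^*_{ab}}q^*=\pi_{ab}.$$
Keep finitely many indices $j=(a,b)$ with $\pi_j>0$ and $\sum_j\pi_j\ge1-\epsilon$. For these indices, $\|q\mathbb 1_{E_j}-\pi_j\,\mathcal U(E_j)\|\le C\epsilon\pi_j$, and similarly for $q^*$.

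There is a reachable $T$ from $Q$ onto $Q$ with $\|T_\#\mathcal U(E_j)-\mathcal U(E^*_j)\|\le C\epsilon$ for all retained $j$. In the general case, this is Lemma A4. In the volume case, $\pi_{ab}>0$ implies that $q$ on $B_a$ and $q^*$ on $B^*_b$ share a value. Hence $|E_j|/|E^*_j|\in[e^{-2\epsilon},e^{2\epsilon}]$, and we trim the larger set and apply Lemma A3.

Approximate $T$ on the support of $q$ by a word $g$. In the volume case, the approximating words have constant Jacobians tending to 1, so composing with dilations lets us take $J_g=1$. For a close enough approximation, $g$ maps the support into $Q$, and (A1) gives
$$\|g_\#(q\mathbb 1_{E_j})-q^*\mathbb 1_{E^*_j}\|\le C\epsilon\pi_j.$$
Summing over $j$ yields $\|g_\#q-q^*\|\le C\epsilon$. The same bound gives $\mathbb P(X\in B_a,\,g(X)\in B^*_b)\ge(1-C\epsilon)\pi_{ab}$ for each retained pair. So the laws of $(X,g(X))$ and $(X,X^*)$ can be coupled to lie within distance $2\epsilon$ with probability at least $1-C\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
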